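\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dist}{\mathsf d}
\newcommand{\W}{\mathsf W}
\newcommand{\Err}{\mathcal E}
\newcommand{\Dr}{\mathcal D}
\newcommand{\Cost}{\mathcal C}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dd}{\mathrm d}
\newcommand{\wh}{\widehat}

\title{Noise Inflation and Pesin's Entropy Formula\\ in Nonlinear Filtering under Model Misspecification}
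\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal filter of a smooth signal that is deterministic, or driven by degenerate noise. The observation model is known, but the available transition map is wrong by a distance $\varepsilon$. Total variation perturbation bounds are void in this setting, and the usual remedy is to inflate the model with artificial noise of size $\sigma$. We prove that, as $\sigma\to0$ and $\varepsilon/\sigma\to0$, the inflated filter loses at most $\chi^+-h$ nats of log-likelihood per step, where $\chi^+$ is the sum of the positive Lyapunov exponents of the signal and $h$ is its entropy. For an observable model, Pesin's formula $h=\chi^+$ therefore implies that the long-run Wasserstein distance between the inflated filter and the optimal filter tends to zero. No hyperbolicity, mixing or filter stability is assumed. The result covers all volume-preserving $C^2$ diffeomorphisms and all SRB measures, including that of the Lorenz attractor. We also prove two converses. For every deterministic signal of positive entropy, round-off alone causes a non-vanishing filtering error when $\sigma$ is small compared with the round-off. For Anosov and expanding maps, vanishing inflation recovers the optimal filter only if Pesin's formula holds.
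\end{abstract}

\section{Introduction}

\subsection{Motivation and problem statement}

Many signals that are filtered in practice, notably in geophysics, obey deterministic and chaotic equations. The equations that enter the filter have been discretized, rounded or fitted, so they are not quite the true ones. A Bayesian filter that trusts them gives no weight to the true trajectory and may lose track of it. The customary remedy is to add artificial noise to the model. This is known as process noise inflation in Kalman filtering \cite{Jaz} and as roughening or jittering in particle filtering \cite{GSS,CM}. The remedy is itself a misspecification, and chaotic dynamics amplify it just as they amplify the original error. We ask when the resulting filter stays close to the optimal one over an infinite time horizon.

Our starting point is the work of Gonz\'alez, Akyildiz, Crisan and M\'iguez \cite{GACM}. They compare the optimal filter $\pi_t$ with a filter $\wh\pi_t$ that has wrong dynamics and the right likelihood, both driven by observations from the true model. Their long-run bound is proportional to the total variation distance between the two transition kernels, and it requires prediction and updating to contract jointly. They verify non-expansivity of the update for scalar Gaussian laws when the assumed variance is at least the true one \cite[Proposition~5.1]{GACM}. This suggests that overstating the noise is the benign way to be wrong. Their bound cannot test this suggestion on a deterministic signal, because a point mass is at total variation distance one from every other point mass and from every density.

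Other long-time perturbation results meet a similar obstacle. The estimates of \cite{DG,LO,MY} need mixing or contraction of the kernel, and the recent theory of Del Moral and Gerber \cite{DGe} needs a local minorization. The time-average theorems of \cite{BK,vHb} allow weak perturbations, but they rest on ergodic properties that make the filter forget its prior. A deterministic model does not forget an arbitrary prior, since a point mass remains a point mass whatever is observed. Forgetting within a class of regular priors is known for uniformly expanding and uniformly hyperbolic maps with correctly specified dynamics \cite{BD,OKB}. We know of no earlier result on long-time convergence to the optimal filter for general deterministic dynamics with model error.

To state the problem, let the signal and the inflated model be, in Euclidean notation,
\[
X_t=f(X_{t-1})\qquad\text{and}\qquad \wh X_t=\wh f(\wh X_{t-1})+\sigma\zeta_t,
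\]
where the $\zeta_t$ are standard Gaussian, $f$ is $C^1$, and $\wh f$ is any measurable map within distance $\varepsilon$ of $f$. Let $\mu$ be the invariant law of the signal. The observations have Gaussian noise of fixed size. We study the long-run mean Wasserstein distance $\Err$ between $\pi_t$ and $\wh\pi_t$, and the long-run loss $\Dr$ of expected log-likelihood per step. Time goes to infinity \emph{before} $\sigma$ and $\varepsilon$ go to zero.

\subsection{Contributions}

\subsubsection{An entropy bound for the price of inflation}
Let $h_\mu$ be the Kolmogorov--Sinai entropy and $\chi^+_\mu$ the sum of the positive Lyapunov exponents. For every $C^1$ map and every invariant measure, Theorem~\ref{thm:loss} gives
\begin{equation}\label{eq:intro}
\Dr\le\Big(\sqrt{\chi^+_\mu-h_\mu}+\frac{c}{\sqrt2}\Big)^2+o(1)
\qquad\text{as }\sigma\to0\text{ with }\varepsilon\le c\sigma .
\end{equation}
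The mechanism is a balance of two terms. Steering the noisy model along one prescribed orbit costs $\chi_\mu^+$ nats per step. However, the model only has to produce the typical orbits in the right proportions, and averaging over them refunds $h_\mu$ nats per step.

\subsubsection{Long-time convergence to the optimal filter}
Our main result, Theorem~\ref{thm:main}, states that for an observable model
\[
h_\mu=\chi^+_\mu\qquad\Longrightarrow\qquad \Err\to0\quad\text{as }\sigma\to0\text{ and }\varepsilon/\sigma\to0,
\]
uniformly over the misspecified map and prior. The hypothesis is Pesin's entropy formula. For $C^2$ diffeomorphisms it characterizes the Sinai--Ruelle--Bowen (SRB) measures \cite{LS,LY85}. The filter uses no knowledge of $\mu$. Both theorems also hold for random maps, whose noise may be arbitrarily degenerate.

\subsubsection{Two converse results}
Theorem~\ref{thm:round} shows that the inflation has to be at least of the order of the model error. For every observable deterministic signal of positive entropy, rounding the dynamics to a grid produces an error $\Err$ that is bounded away from zero, however fine the grid, if $\sigma$ is small compared with the mesh. Theorem~\ref{thm:converse} shows that, for a class containing all Anosov and expanding maps, Pesin's formula is necessary even when $\wh f=f$. It also shows that the term $\chi_\mu^+-h_\mu$ in \eqref{eq:intro} cannot be reduced.

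\subsubsection{Relation to earlier methods}
Several ideas in the proofs come from elsewhere. The difference $\chi^+-h$ is the large deviation rate of hyperbolic dynamics \cite{You}. Entropy formulas for zero-noise limits are proved in \cite{Kif88,CY}, and Theorem~\ref{thm:converse} follows this tradition, with a volume lemma in the style of \cite{BR,CCE}. Kifer \cite{Kif97} uses noise to overcome discretization when computing invariant measures. Positive Lyapunov exponents are familiar as the information cost of stabilization in control theory \cite{Kaw}. Lemma~\ref{lem:couple} is an instance of the shifted composition rule of Altschuler and Chewi \cite{AC}. The passage from likelihoods to filters combines the relative entropy method of \cite{COC} with van Handel's notion of observability \cite{vHa}.

\subsection{Outline of the paper}
Section~\ref{sec:model} describes the models and relates $\Dr$ to $\Err$. Section~\ref{sec:main} proves \eqref{eq:intro} and the convergence theorem. Section~\ref{sec:conv} contains the converses, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The more technical proofs are in the appendices.

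\subsection{Notation}
We write $\mathcal P(\X)$ for the Borel probability measures on $\X$, $\W$ for the Wasserstein distance of order one, and $\|\nu-\nu'\|_\TV=\sup_B|\nu(B)-\nu'(B)|$. Relative entropy is $D(\cdot\|\cdot)$, Shannon entropy is $H$ and mutual information is $I(\cdot\,;\cdot)$, all in nats. We use their chain rules, convexity and data processing, Pinsker's inequality $\|\nu-\nu'\|_\TV^2\le D(\nu\|\nu')/2$, and the variational inequality
\begin{equation}\label{eq:DV}
\nu(\psi)\le D(\nu\|\nu')+\log\nu'(e^\psi).
\end{equation}
Sequences are abbreviated as $Y_{1:n}=(Y_1,\dots,Y_n)$, and functions act on them coordinatewise. The Gaussian law is $\mathcal N(m,\Sigma)$ and its density is $\mathcal N(x;m,\Sigma)$. Constants $C$ and terms $o(1)$ may depend on the true model. They never depend on the misspecified map or prior.

\section{Filters with inflated dynamics}\label{sec:model}

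\subsection{Model}
The state space $\X$ is a compact connected smooth Riemannian manifold of dimension $d$, possibly with boundary, such as a torus or a closed ellipsoid in $\R^d$. Its distance is $\dist$ and its volume element is $\dd x$. The true model is
\begin{equation}\label{eq:true}
X_0\sim\pi_0,\qquad X_t=f_{\Theta_t}(X_{t-1}),\qquad Y_t=\phi(X_t)+V_t,\qquad t\ge1 .
\end{equation}
Here $\Theta=(\Theta_t)_{t\ge1}$ is an i.i.d.\ sequence in a compact metric space, the $V_t$ are i.i.d.\ standard Gaussian vectors in $\R^{d_y}$, and $X_0$, $\Theta$ and $V$ are independent. The signal is \emph{deterministic} if $\Theta_t$ takes a single value, and then we drop it from the notation.

We assume throughout that $\phi$ is continuous, that $f_\theta(x)$ and its derivative $Df_\theta(x)$ are continuous in $(\theta,x)$, and that the compact set $\X_0=\bigcup_\theta f_\theta(\X)$ does not meet the boundary of $\X$. We put $\Lambda=\sup_{\theta,x}\|Df_\theta(x)\|$. We fix an invariant probability measure $\mu$ of the signal, not necessarily ergodic. It is carried by $\X_0$.

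\begin{definition}\label{def:reg}
The initial law $\pi_0$ is \emph{$\mu$-regular} if $X$ can be coupled with a signal $X'$ that has the same transition kernel and satisfies
\[
\frac1n\sum_{t=1}^n\E\,\dist(X_t,X_t')\to0
\qquad\text{and}\qquad
\Big\|\frac1n\sum_{t=1}^n\Law(X'_t)-\mu\Big\|_\TV\to0 .
\]
\end{definition}

The basic case is $\pi_0=\mu$. If $\mu$ is ergodic, every $\pi_0\ll\mu$ is $\mu$-regular, by the mean ergodic theorem. The auxiliary signal $X'$ allows for initial states off the attractor.

\subsection{True vs inflated model}
For $\sigma>0$ define the truncated Gaussian kernel
\[
N_\sigma(u,\dd x)=n_\sigma(u,x)\,\dd x,\qquad
n_\sigma(u,x)=\frac{e^{-\dist(u,x)^2/2\sigma^2}}{z_\sigma(u)},
\]
where $z_\sigma(u)$ is the normalizing constant. Put $N_0(u,\cdot)=\delta_u$. For a convex body in $\R^d$ these are the kernels of \cite[Section~5.2]{GACM}. Other covariance shapes correspond to other metrics. Laplace's method in normal coordinates gives, as $\sigma\to0$ and uniformly for $u$ in a neighbourhood of $\X_0$,
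\begin{equation}\label{eq:gauss}
z_\sigma(u)=(1+o(1))(2\pi\sigma^2)^{d/2},\qquad
\int e^{\dist(u,x)^2/4\sigma^2}N_\sigma(u,\dd x)=\frac{z_{\sqrt2\sigma}(u)}{z_\sigma(u)}\le C .
\end{equation}

Let $(\theta,x)\mapsto\wh f_\theta(x)\in\X$ be any measurable map and let $\wh\pi_0\in\mathcal P(\X)$ be arbitrary. The \emph{model error} is
\[
\varepsilon=\sup_{\theta,x}\dist\big(f_\theta(x),\wh f_\theta(x)\big).
\]
The \emph{inflated model} has the same observation equation as \eqref{eq:true} and the dynamics
\[
\wh X_0\sim\wh\pi_0,\qquad \wh X_t\sim N_\sigma\big(\wh f_{\Theta_t}(\wh X_{t-1}),\cdot\big).
\]
Let $K$ and $\wh K$ be the two prediction operators, and let $U_y$ be the Bayes update with likelihood $x\mapsto\mathcal N(y;\phi(x),I)$. Both filters are run on the true observations:
\[
\xi_t=K(\pi_{t-1}),\quad \pi_t=U_{Y_t}(\xi_t),\qquad\qquad
\wh\xi_t=\wh K(\wh\pi_{t-1}),\quad \wh\pi_t=U_{Y_t}(\wh\xi_t).
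\]
Let $P_n$ and $\wh P_n$ be the laws of the first $n$ observations in the two models. The \emph{filtering error} and the \emph{log-likelihood loss} are
\[
\Err=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\,\W(\pi_t,\wh\pi_t),
\qquad
\Dr=\limsup_{n\to\infty}\frac1nD(P_n\|\wh P_n).
\]

\begin{remark}
A weak distance is unavoidable. If $\pi_0=\mu$ is singular with respect to volume, as on a dissipative attractor, then $\pi_t\ll\mu$ is singular too. For $\sigma>0$ the measure $\wh\pi_t$ has a density, so $\|\pi_t-\wh\pi_t\|_\TV=1$ for every $t\ge1$.
\end{remark}

\subsection{Entropy and Lyapunov exponents}
A \emph{partition} is a Borel map $q$ from $\X$ onto a finite set, whose size we denote by $|q|$. With $X_0\sim\mu$, the entropy of the signal is
\[
h_\mu=\sup_q h_\mu(q),\qquad h_\mu(q)=\lim_{n\to\infty}\frac1nH\big(q(X_{1:n})\,\big|\,\Theta\big).
\]
For a deterministic signal this is the Kolmogorov--Sinai entropy.

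Along an orbit $x_j=f_{\theta_j}(x_{j-1})$, let $A_{j,l}:T_{x_j}\X\to T_{x_l}\X$ be the derivative of $f_{\theta_l}\circ\dots\circ f_{\theta_{j+1}}$, with $A_{j,j}=I$. For a linear map $A$ put $\|A\|_\wedge=\max_{0\le i\le d}\|\wedge^iA\|$. This is the product of the singular values that exceed one. It is at least one and is submultiplicative. With $X_0\sim\mu$, define
\[
\chi^+_\mu=\inf_{\ell\ge1}\frac1\ell\,\E\log\|A_{0,\ell}\|_\wedge,
\qquad
\Delta_\mu=\chi^+_\mu-h_\mu .
\]
By the theorems of Kingman and Oseledets, $\chi^+_\mu$ is the mean of the sum of the positive Lyapunov exponents. Ruelle's inequality \cite{Rue} says that $\Delta_\mu\ge0$; in the present generality it also follows from \eqref{eq:balance} below. \emph{Pesin's formula} is the equality $\Delta_\mu=0$.

\subsection{The link operators}
For $\xi\in\mathcal P(\X)$, let $L^k\xi$ be the law of $Y_{1:k}$ in the true model when $X_1\sim\xi$. Thus $L^1$ is the link operator of \cite{GACM}.

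\begin{definition}[cf.\ \cite{vHa}]
The model is \emph{observable} if $L^k\xi=L^k\xi'$ for all $k$ implies $\xi=\xi'$.
\end{definition}

Gaussian convolution is injective. Hence the model is observable whenever $\phi$ is injective, and a deterministic model is observable exactly when $x\mapsto(\phi(f^jx))_{j\ge0}$ is injective. By Takens' theorem \cite{Tak}, the latter holds for a generic pair consisting of a $C^2$ diffeomorphism of a closed manifold and a scalar $C^2$ function $\phi$.

\begin{proposition}\label{prop:link}
Suppose that the model is observable and let $\eta>0$.
\begin{enumerate}
\item[(a)] There are $k$ and $C$ such that, for all $\xi,\xi'\in\mathcal P(\X)$,
\[
\W(\xi,\xi')+\int\W(U_y\xi,U_y\xi')\,L^1\xi(\dd y)\le\eta+C\|L^k\xi-L^k\xi'\|_\TV .
\]
\item[(b)] There is $\delta>0$ such that, whenever $0\le\sigma\le\delta$ and $\varepsilon\le\delta$,
\[
\Dr\le\delta\ \Longrightarrow\ \Err\le\eta
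\qquad\text{and}\qquad
\Err\le\delta\ \Longrightarrow\ \Dr\le\eta .
\]
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:link} for the proof.

\section{Convergence under vanishing inflation}\label{sec:main}

In this section $\sigma>0$.

\subsection{A coupling bound}
The true path law may be singular with respect to the model's, so we compare the two through an intermediate path $Z$. Let $\wh M_n$ be the law of $\wh X_{1:n}$. For $\nu\in\mathcal P(\X)$ define
\[
\Cost_n(\nu)=\inf\Big\{D\big(\Law(Z_{1:n})\,\|\,\wh M_n\big)+\frac12\sum_{t=1}^n\E|\phi(X_t)-\phi(Z_t)|^2\Big\}.
\]
The infimum is over all random $Z_{1:n}\in\X^n$ coupled with the true signal started from $X_0\sim\nu$. By data processing, $\Cost_n(\nu)$ is non-decreasing in $n$.

\begin{lemma}\label{lem:couple}
For every $n$, $D(P_n\|\wh P_n)\le\Cost_n(\pi_0)$.
\end{lemma}
\begin{proof}
Take a coupling $(X,Z)$ independent of $V$, and compare the law of $(Z,Y)$ with the joint law of states and observations in the inflated model. Data processing and the chain rule give
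\[
D(P_n\|\wh P_n)\le D\big(\Law(Z)\|\wh M_n\big)+\E\,D\big(\Law(Y|Z)\,\|\,\mathcal N(\phi(Z),I)\big).
\]
The law of $Y$ given $Z$ is a mixture of the laws $\mathcal N(\phi(X),I)$. By convexity, the last term is at most $\frac12\sum_t\E|\phi(X_t)-\phi(Z_t)|^2$.
\end{proof}

The next two lemmas reduce the problem to a stationary signal and an exact map. Let $\wh M_n^\theta$ be the law of $\wh X_{1:n}$ given $\Theta=\theta$. Let $M_n^\theta$ be the same law with $f$ in place of $\wh f$, keeping the prior $\wh\pi_0$ and the inflation $\sigma$.

\begin{lemma}\label{lem:init}
If $\pi_0$ is $\mu$-regular, then $\limsup_n\Cost_n(\pi_0)/n\le\limsup_n\Cost_n(\mu)/n$.
\end{lemma}

\begin{lemma}\label{lem:error}
Fix $c\ge0$ and $\beta>0$, and let $\varepsilon\le c\sigma$. For all $n$, $\theta$ and $Q\in\mathcal P(\X^n)$,
\[
D(Q\|\wh M_n^\theta)\le\Big(1+\frac1\beta\Big)D(Q\|M_n^\theta)+n\Big[\frac{(1+\beta)c^2}{2}+o(1)\Big],
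\]
where $o(1)\to0$ as $\sigma\to0$, uniformly in $n$, $\theta$ and $Q$.
\end{lemma}
The proofs are in Appendices~\ref{app:init} and~\ref{app:error}.

\subsection{The cost of following one orbit}
Along an orbit $x_0,\dots,x_m$, define the Gramian
\[
G_m=\sum_{j=1}^mA_{j,m}A_{j,m}^* .
\]
To first order, $\sigma^2G_m$ is the covariance that the inflation accumulates in $m$ steps. Its determinant governs the probability that the noisy chain returns to the orbit.

\begin{lemma}\label{lem:return}
There is $c_0>0$, depending only on $d$ and $\Lambda$, with the following property. For every $m$ there is $\sigma_m>0$ such that, if $\sigma\le\sigma_m$, $x_0\in\X_0$ and $\dist(z_0,x_0)\le\sigma$, then for every $\theta$ the chain $Z_j\sim N_\sigma(f_{\theta_j}(Z_{j-1}),\cdot)$ started at $z_0$ satisfies
\begin{equation}\label{eq:return}
\Prb\Big(\max_{1\le j\le m}\dist(Z_j,x_j)\le\sqrt\sigma\ \text{ and }\ \dist(Z_m,x_m)\le\sigma\Big)\ge\frac{c_0}{\sqrt{\det G_m}} .
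\end{equation}
\end{lemma}

\begin{proof}
Consider first the linear recursion $e_j=A_{j-1,j}e_{j-1}+\zeta_j$, where $|e_0|\le1$ and the $\zeta_j\in T_{x_j}\X$ are independent standard Gaussian vectors. Then $e_m\sim\mathcal N(A_{0,m}e_0,G_m)$. Since $G_m\succeq I$ and $G_m\succeq A_{1,m}A_{1,m}^*$, both $G_m^{-1/2}$ and $G_m^{-1/2}A_{1,m}$ have norm at most one. Hence
\[
\big|G_m^{-1/2}(e-A_{1,m}A_{0,1}e_0)\big|\le1+\Lambda\qquad\text{for }|e|\le1 .
\]
Integrating the Gaussian density over the unit ball, whose volume we call $v_d$, gives
\[
\Prb(|e_m|\le1)\ge\frac{4c_0}{\sqrt{\det G_m}},\qquad\text{where } 4c_0=v_d(2\pi)^{-d/2}e^{-(1+\Lambda)^2/2}.
\]
For fixed $m$, the determinant and the second moments of $e_1,\dots,e_m$ are bounded uniformly over orbits. So there is $R=R(m)\ge1$ for which the event
\[
B=\Big\{\max_j|e_j|\le R,\ |e_m|\le1\Big\}
\]
has probability at least $2c_0/\sqrt{\det G_m}$.

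Now write the nonlinear chain in the coordinates $Z_j=\exp_{x_j}(\sigma e_j)$. By uniform continuity of $Df$, as $\sigma\to0$,
\[
\sigma^{-1}\dist\big(f_\theta(\exp_x\sigma e),\,\exp_{f_\theta(x)}\sigma e'\big)\longrightarrow|e'-Df_\theta(x)e|
\]
uniformly in $\theta$, $x\in\X_0$ and $|e|,|e'|\le R$. Together with \eqref{eq:gauss}, this shows that the density of $(e_1,\dots,e_m)$ for the nonlinear chain, divided by its density for the linear recursion, tends to one uniformly on $B$. For small $\sigma$ this ratio is at least $1/2$ and $R\sigma\le\sqrt\sigma$, which gives \eqref{eq:return}.
\end{proof}

\begin{lemma}\label{lem:gram}
Along the signal with $X_0\sim\mu$, we have $\limsup_{m\to\infty}\frac1{2m}\E\log\det G_m\le\chi^+_\mu$.
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\det G_m$ is a sum of at most $(md)^d$ terms
\[
|A_{j_1,m}u_1\wedge\dots\wedge A_{j_d,m}u_d|^2,\qquad 1\le j_1\le\dots\le j_d\le m,
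\]
where $u_i$ is a unit vector at $x_{j_i}$. This wedge product is obtained by transporting $u_1$ to time $j_2$, wedging with $u_2$, transporting to time $j_3$, and so on. Wedging with a unit vector does not increase the norm. With $j_{d+1}=m$, its norm is therefore at most $\prod_{i=1}^d\|A_{j_i,j_{i+1}}\|_\wedge$.

Fix $\ell$ and let $b=\sup_{\theta,x}\log\|Df_\theta(x)\|_\wedge$. Each interval $[j_i,j_{i+1}]$ consists of blocks $[s\ell,(s+1)\ell]$ and at most $2\ell$ further steps, and no block is used twice. Since $\|\cdot\|_\wedge$ is submultiplicative and at least one,
\[
\tfrac12\log\det G_m\le\tfrac d2\log(md)+2d\ell b+\sum_{s=0}^{\lfloor m/\ell\rfloor-1}\log\|A_{s\ell,(s+1)\ell}\|_\wedge .
\]
Take expectations, use stationarity, divide by $m$ and let $m\to\infty$. Then take the infimum over $\ell$.
\end{proof}

\subsection{The entropy balance}
A path that stays close to the signal carries almost all of its entropy. This is a standard consequence of Fano's inequality; a proof is included in Appendix~\ref{app:info}.

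\begin{lemma}\label{lem:info}
Let $X_0\sim\mu$ and $h'<h_\mu$. There are $\delta>0$ and $n_0$ such that, for $n\ge n_0$, every random $Z_{1:n}$ with $\frac1n\sum_t\E\,\dist(X_t,Z_t)\le\delta$ satisfies $I(X_0;Z_{1:n}\,|\,\Theta)\ge nh'$.
\end{lemma}

\begin{theorem}[The price of inflation]\label{thm:loss}
Let $\pi_0$ be $\mu$-regular. For all $c\ge0$ and $\eta>0$ there is $\sigma_0>0$ such that
\[
\Dr\le\Big(\sqrt{\Delta_\mu}+\frac c{\sqrt2}\Big)^2+\eta
\]
for every $\sigma\in(0,\sigma_0]$, every $\wh f$ with $\varepsilon\le c\sigma$, and every $\wh\pi_0$.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:couple} and~\ref{lem:init} it suffices to bound $\limsup_n\Cost_n(\mu)/n$, so let $X_0\sim\mu$. Fix $\gamma>0$, $\beta>0$ and $h'<h_\mu$. By Lemma~\ref{lem:gram}, and because $c_0$ does not depend on $m$, we can fix $m$ with
\[
\tfrac12\E\log\det G_m-\log c_0\le m(\chi^+_\mu+\gamma).
\]
Let $\sigma\le\min(\sigma_m,\delta^2)$, with $\delta$ from Lemma~\ref{lem:info}. As $\Cost_n$ is monotone in $n$, we may assume that $n\ge n_0$ is a multiple of $m$.

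Given $(X_0,\Theta)$, construct $Z$ in blocks of $m$ steps, starting from $Z_0=X_0$. On each block, run the chain of Lemma~\ref{lem:return} conditioned on the event in \eqref{eq:return} for the corresponding piece of the orbit $X$. Each block ends within distance $\sigma$ of the signal, so the lemma applies to the next block. By construction, $\dist(X_t,Z_t)\le\sqrt\sigma$ for all $t$.

Let $G^{(s)}$ be the Gramian of the $s$th block, and let $C_\sigma=\sup n_\sigma/\inf n_\sigma$. This constant bounds the change in density caused by starting from $X_0$ instead of $\wh\pi_0$. By \eqref{eq:return},
\[
\frac{\dd\Law(Z_{1:n}|X_0,\Theta)}{\dd M_n^\Theta}\le C_\sigma\prod_{s=1}^{n/m}\frac{\sqrt{\det G^{(s)}}}{c_0}.
\]
By stationarity, each $\det G^{(s)}$ has the law of $\det G_m$. We now average over $X_0$, which lowers the relative entropy by a mutual information. With Lemma~\ref{lem:info},
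\begin{align}
\E\,D\big(\Law(Z_{1:n}|\Theta)\,\|\,M_n^\Theta\big)
&=\E\,D\big(\Law(Z_{1:n}|X_0,\Theta)\,\|\,M_n^\Theta\big)-I(X_0;Z_{1:n}|\Theta)\notag\\
&\le\log C_\sigma+n(\chi^+_\mu+\gamma-h').\label{eq:balance}
\end{align}
Joint convexity gives
\[
D\big(\Law(Z_{1:n})\|\wh M_n\big)\le\E\,D\big(\Law(Z_{1:n}|\Theta)\|\wh M_n^\Theta\big).
\]
Apply Lemma~\ref{lem:error} to the right-hand side and use \eqref{eq:balance}. Since $\phi$ is uniformly continuous and $\dist(X_t,Z_t)\le\sqrt\sigma$, we obtain
\[
\limsup_{n\to\infty}\frac{\Cost_n(\mu)}n\le\Big(1+\frac1\beta\Big)(\chi^+_\mu+\gamma-h')+\frac{(1+\beta)c^2}2+o(1)\qquad\text{as }\sigma\to0 .
\]
The infimum of $(1+1/\beta)\Delta_\mu+(1+\beta)c^2/2$ over $\beta>0$ is $(\sqrt{\Delta_\mu}+c/\sqrt2)^2$. It remains to choose first $\beta$, then $\gamma$ and $h'$, and finally $\sigma_0$.
\end{proof}

\subsection{Convergence of the filter}

\begin{theorem}[Pesin's formula makes inflation safe]\label{thm:main}
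Suppose that the model is observable, that $\pi_0$ is $\mu$-regular, and that $h_\mu=\chi^+_\mu$. For every $\eta>0$ there is $c>0$ such that
\[
0<\sigma\le c\quad\text{and}\quad\varepsilon\le c\sigma\qquad\Longrightarrow\qquad\Err\le\eta,
\]
whatever $\wh f$ and $\wh\pi_0$ are. If $\pi_0=\mu$, no time average is needed:
\[
\lim_{t\to\infty}\E\,\W(\pi_t,\wh\pi_t)=\Err\le\eta .
\]
\end{theorem}

\begin{proof}
Take $\delta$ from Proposition~\ref{prop:link}(b). Since $\Delta_\mu=0$, Theorem~\ref{thm:loss} gives $\Dr\le\delta$ whenever $\varepsilon\le\sqrt\delta\,\sigma$ and $\sigma$ is small. This proves the first claim.

Let $\pi_0=\mu$ and extend $(X_t,Y_t)$ to a stationary process indexed by the integers. Then $(\pi_t,\wh\pi_t)$ has the same law as the pair formed by $\Law(X_0|Y_{1-t:0})$ and the inflated filter run on $Y_{1-t:0}$. The first component converges weakly almost surely as $t\to\infty$, by martingale convergence. For fixed $\sigma>0$, the density of $\wh K$ lies between two positive constants. For such a kernel, the filters from any two priors approach each other in total variation at a geometric rate, uniformly in the priors and the observations \cite{DG,LO}. So the second component is Cauchy in total variation. By bounded convergence $\E\,\W(\pi_t,\wh\pi_t)$ has a limit, and this limit equals its Ces\`aro limit $\Err$.
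\end{proof}

\begin{remark}
Observability is not needed for forecasts of the observations. If $\Delta_\mu=0$ and $\varepsilon\le c\sigma$, then Theorem~\ref{thm:loss}, the chain rule and Pinsker's inequality give
\[
\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E\|L^1\xi_t-L^1\wh\xi_t\|_\TV\le\frac c2+o(1)\qquad\text{as }\sigma\to0 .
\]
The leading term involves neither the dimension nor any contraction coefficient.
\end{remark}

\section{Necessity of the hypotheses}\label{sec:conv}

In this section the signal is deterministic and $\pi_0=\mu$.

\subsection{Too little inflation}
Let $S\subset\X$ be a maximal set of points at mutual distances at least $\rho$, and let $\mathsf r:\X\to S$ be a Borel nearest-point map. The \emph{rounded model} of mesh $\rho$ is $\wh f=\mathsf r\circ f\circ\mathsf r$. Since $\dist(x,\mathsf r(x))\le\rho$, its model error satisfies $\varepsilon\le(1+\Lambda)\rho$.

\begin{theorem}\label{thm:round}
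Suppose that the model is observable and $h_\mu>0$. There are $c_1>0$ and $e_0>0$ such that the rounded model has $\Err\ge e_0$ for all $0<\rho\le c_1$, all $0\le\sigma\le c_1\rho$ and all $\wh\pi_0$.
\end{theorem}

\begin{proof}
The true signal produces information at a positive rate, while the rounded model produces almost none.

\emph{Step 1: the rate $\iota=\limsup_nI(X_0;Y_{1:n})/n$ is positive.} Suppose that $\iota=0$. For each $k$ we have
\[
I(X_0;Y_{t:t+k-1}\,|\,Y_{1:t-1})=\E\,D(L^k\delta_{X_t}\|L^k\xi_t),
\]
and by the chain rule the time average of this quantity tends to zero. Pinsker's inequality and Proposition~\ref{prop:link}(a) show that the time average of $\E\,\W(\delta_{X_t},\xi_t)$ tends to zero. Given the observations, draw $Z_t$ from $\xi_t$ using independent randomness. Then $\E\,\dist(X_t,Z_t)=\E\,\W(\delta_{X_t},\xi_t)$ and $I(X_0;Z_{1:n})\le I(X_0;Y_{1:n})$. Lemma~\ref{lem:info} gives $\iota\ge h_\mu>0$, a contradiction.

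\emph{Step 2: a R\'enyi entropy bound.} Let $p_n$ and $\wh p_n$ be the densities of $P_n$ and $\wh P_n$. The differential entropy of $P_n$ is $I(X_0;Y_{1:n})+\frac{nd_y}2\log(2\pi e)$. For $\alpha\in(0,1)$, Jensen's inequality applied to $\int\wh p_n^{\,\alpha}=P_n(\wh p_n^{\,\alpha}/p_n)$ gives
\begin{equation}\label{eq:renyi}
(1-\alpha)\Big[I(X_0;Y_{1:n})+\frac{nd_y}2\log(2\pi e)\Big]\le\alpha D(P_n\|\wh P_n)+\log\int\wh p_n^{\,\alpha}.
\end{equation}

\emph{Step 3: the last integral.} The sequence $\mathsf r(\wh X_t)$ is a Markov chain on $S$. Its transition probabilities are $\mathsf p(s,s')=N_\sigma(u,\mathsf r^{-1}\{s'\})$, where $u=\mathsf r(f(s))\in S$. If $\mathsf r(x)=s'$, then $\dist(u,s')\le2\dist(u,x)$. So \eqref{eq:gauss} and Markov's inequality give $\mathsf p(s,s')\le Ce^{-\dist(u,s')^2/16\sigma^2}$. By volume comparison, for $j\ge1$ at most $Cj^d$ points of $S$ lie within distance $(j+1)\rho$ of $u$. Hence
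\[
\kappa:=\max_s\sum_{s'}\mathsf p(s,s')^\alpha\le1+C\sum_{j\ge1}j^de^{-\alpha j^2\rho^2/16\sigma^2}\longrightarrow1\qquad\text{as }\sigma/\rho\to0,
\]
and $\kappa=1$ when $\sigma=0$.

Let $\omega=\sup_x|\phi(x)-\phi(\mathsf r(x))|$, which tends to zero with $\rho$, and put
\[
\bar g(y)=(2\pi)^{-d_y/2}\exp\big(-\tfrac12(|y|-\omega)_+^2\big).
\]
The likelihood of $y$ at $x$ is at most $\bar g(y-\phi(\mathsf r(x)))$. Therefore
\[
\wh p_n(y_{1:n})\le\sum_{s_{1:n}}\Prb\big(\mathsf r(\wh X_{1:n})=s_{1:n}\big)\prod_{t=1}^n\bar g(y_t-\phi(s_t)).
\]
Subadditivity of the $\alpha$th power yields $\int\wh p_n^{\,\alpha}\le|S|\,\kappa^{n-1}(\int\bar g^\alpha)^n$. Moreover, $\int\bar g^\alpha\to(2\pi)^{(1-\alpha)d_y/2}\alpha^{-d_y/2}$ as $\rho\to0$.

\emph{Step 4: conclusion.} Insert this in \eqref{eq:renyi}, divide by $n(1-\alpha)$ and let $n\to\infty$:
\[
\iota\le\frac\alpha{1-\alpha}\,\Dr+\frac{d_y}2\Big[\frac{\log(1/\alpha)}{1-\alpha}-1\Big]+o(1)\qquad\text{as }\rho\to0,\ \sigma/\rho\to0 .
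\]
Fix $\alpha$ so close to one that the middle term is at most $\iota/3$. Then $\Dr\ge(1-\alpha)\iota/(3\alpha)$ whenever $\rho$ and $\sigma/\rho$ are small. The second implication in Proposition~\ref{prop:link}(b) completes the proof.
\end{proof}

\subsection{Failure of Pesin's formula}

\begin{definition}\label{def:dom}
Let $\X$ have no boundary. The pair $(f,\mu)$ is \emph{dominated} if there are a continuous splitting $T\X=E\oplus F$ with $F\ne0$, and a continuous inner product on $T\X$ making it orthogonal, such that:
\begin{enumerate}
\item[(i)] $Df$ maps $E$ into $E$ and $F$ onto $F$;
\item[(ii)] in that inner product, $\|Df|_{E_x}\|$ is smaller than the least singular value of $Df|_{F_x}$, for every $x$;
\item[(iii)] the Jacobian $J(x)=|\det Df|_{F_x}|$ satisfies $\mu(\log J)=\chi^+_\mu$.
\end{enumerate}
\end{definition}

For an Anosov diffeomorphism, every invariant $\mu$ gives a dominated pair: take the stable and unstable bundles and an adapted metric. The same holds for an expanding map, with $E=0$.

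\begin{lemma}[Volume lemma]\label{lem:vol}
Let $(f,\mu)$ be dominated and $\wh f=f$. For every $\eta>0$ there are $\delta,\sigma_0,C>0$ with the following property. If $0<\sigma\le\sigma_0$, and $B_1,\dots,B_n$ are Borel sets of diameter less than $\delta$ with points $x_t\in B_t$, then
\[
\Prb\big(\wh X_t\in B_t\text{ for }1\le t\le n\big)\le C\sigma^{-d}\prod_{t=1}^n\frac{e^\eta}{J(x_t)} .
\]
\end{lemma}
See Appendix~\ref{app:vol} for the proof.

\begin{theorem}\label{thm:converse}
Let $(f,\mu)$ be dominated, let $\wh f=f$, and let $\sigma\to0$ through positive values.
\begin{enumerate}
\item[(a)] If the model is observable, then $\Err\to0$ if and only if $h_\mu=\chi^+_\mu$. If $h_\mu<\chi^+_\mu$, then $\liminf_{\sigma\to0}\Err>0$.
\item[(b)] If $\phi$ is injective and the observation function is $a\phi$, then
$\lim_{a\to\infty}\liminf_{\sigma\to0}\Dr=\Delta_\mu$.
\end{enumerate}
\end{theorem}

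\begin{proof}
Theorems~\ref{thm:loss} and~\ref{thm:main} give the upper bounds. For the lower bounds, consider a sequence of models indexed by $i$, with $\sigma_i\to0$ and possibly different observation functions. Choose $n=n_i\ge1/\sigma_i$ such that $D(P_n\|\wh P_n)/n\le\Dr_i+1/i$. Given the true observations $Y_{1:n}$, draw $Z_{1:n}$ from the smoothing distribution of the inflated model. Write $\wh Y$ for the observations of that model. Then
\begin{equation}\label{eq:smooth}
D\big(\Law(Z_{1:n},Y_{1:n})\,\|\,\Law(\wh X_{1:n},\wh Y_{1:n})\big)=D(P_n\|\wh P_n).
\end{equation}
Let $Q_i^k$ be the average of the laws of $Z_{t:t+k-1}$ over $1\le t\le n-k+1$.

\emph{Claim: if $Q_i^k\to\Law(X_{1:k})$ weakly for every $k$, then $\liminf_i\Dr_i\ge\Delta_\mu$.}
Fix $\eta>0$. Choose a partition $q$ whose cells have $\mu$-null boundaries and are so small that Lemma~\ref{lem:vol} applies and $\log J$ varies by at most $\eta$ on each. Apply data processing to \eqref{eq:smooth} and then the lemma. For large $i$,
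\[
D(P_n\|\wh P_n)\ge-H\big(q(Z_{1:n})\big)+\sum_{t=1}^n\E\log J(Z_t)-2n\eta-\log(C\sigma_i^{-d}).
\]
Cut $\{1,\dots,n\}$ into blocks of length $k$, average over the $k$ possible offsets, and use concavity of entropy. This gives
\[
H\big(q(Z_{1:n})\big)\le\frac nkH_i^k+2k\log|q|,
\]
where $H_i^k$ is the entropy of the image of $Q_i^k$ under $q$. Since the cell boundaries are null, $H_i^k\to H(q(X_{1:k}))$. Therefore
\[
\liminf_i\Dr_i\ge\mu(\log J)-\frac1kH\big(q(X_{1:k})\big)-2\eta .
\]
Let $k\to\infty$, use $h_\mu(q)\le h_\mu$, and let $\eta\to0$. This proves the claim.

(a) Suppose that $\Err_i\to0$. Then $\Dr_i\to0$ by Proposition~\ref{prop:link}(b). Passing to a subsequence, assume that $Q_i^1\to\nu$ weakly. Expand \eqref{eq:smooth} by the chain rule in the order $Z_1,Y_1,Z_2,Y_2,\dots$. Consider the block $(Y_t,Z_{t+1},\dots,Z_{t+k-1},Y_{t+k-1})$ conditionally on all earlier variables. Its conditional relative entropies, summed over $t$, are at most $kD(P_n\|\wh P_n)=o(n)$. In the inflated model its conditional law depends only on the state at time $t$.

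By Pinsker's inequality, the time-averaged law of $(Z,Y)_{t:t+k-1}$ is therefore within $o(1)$, in total variation, of the law of $(\wh X,\wh Y)_{1:k}$ with $\wh X_1\sim Q_i^1$. As $\sigma_i\to0$, the latter converges weakly to the true law of $(X,Y)_{1:k}$ with $X_1\sim\nu$. By stationarity, the $Y$-marginal of the former is $L^k\mu$. Thus $L^k\nu=L^k\mu$ for all $k$, and $\nu=\mu$ by observability. The claim now applies and gives $\Delta_\mu=0$.

(b) Let $a_i\to\infty$. Choose $\sigma_i\le1/i$ so that $\Dr_i$ is within $1/i$ of $\liminf_{\sigma\to0}\Dr$ for the observation function $a_i\phi$. By Theorem~\ref{thm:loss}, the $\Dr_i$ are bounded. By \eqref{eq:DV} and \eqref{eq:smooth},
\[
\frac14\sum_{t=1}^n\E|Y_t-a_i\phi(Z_t)|^2\le D(P_n\|\wh P_n)+\frac{nd_y}2\log2 .
\]
Since $Y_t=a_i\phi(X_t)+V_t$, it follows that $\frac1n\sum_t\E|\phi(X_t)-\phi(Z_t)|^2=O(a_i^{-2})$. The inverse of $\phi$ is uniformly continuous, so $\frac1n\sum_t\E\,\dist(X_t,Z_t)\to0$. The claim applies again.
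\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Conservative systems, attractors and random maps}
Pesin's formula is known for broad classes of systems, and Theorem~\ref{thm:main} needs no other dynamical information.

\begin{corollary}\label{cor:ex}
Suppose that the model is observable and $\pi_0$ is $\mu$-regular. The conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{enumerate}
\item[(a)] $f$ is a $C^2$ diffeomorphism of a closed manifold and $\mu$ is absolutely continuous.
\item[(b)] $f$ is a $C^2$ diffeomorphism of a closed manifold and $\mu$ is an SRB measure, that is, its conditional measures on unstable manifolds are absolutely continuous.
\item[(c)] $f$ is the time-$\tau$ map, $\tau>0$, of the Lorenz equations with the classical parameters, $\X$ is a trapping ellipsoid, and $\mu$ is the physical measure of the Lorenz attractor.
\item[(d)] $\theta\mapsto f_\theta$ is a continuous family of $C^2$ diffeomorphisms of a closed manifold, in the $C^2$ topology, and $\mu$ is absolutely continuous.
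\item[(e)] $\chi^+_\mu=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
The equality $h_\mu=\chi^+_\mu$ is due to Pesin \cite{Pes} in case (a), to Ledrappier and Strelcyn \cite{LS} in case (b), and to Ledrappier and Young \cite{LY88} in case (d). In case (c), the attractor is singular-hyperbolic by Tucker's theorem \cite{Tuc}, and the physical measure of such an attractor satisfies the entropy formula \cite{APPV}. Case (e) follows from $0\le h_\mu\le\chi^+_\mu$.
\end{proof}

Case (a) includes the standard map for every value of its parameter, and smooth Hamiltonian flows on compact connected regular energy levels with their Liouville measure. One need not know whether these systems are ergodic or have positive entropy.

\subsection{A model with the wrong long-run statistics}
Let $f$ be a smooth area-preserving diffeomorphism of the flat two-torus. Suppose that it has an invariant set, such as an elliptic island, whose area is neither zero nor full, and let $\mu$ be normalized area on that set. Take $\pi_0=\mu$ and $\wh f=f$. For every $\sigma>0$, the law of the inflated model converges to the uniform law on the whole torus. So $\mu$ is not the zero-noise limit of the model's invariant laws, and with a constant $\phi$ the filtering error does not tend to zero. For every observable $\phi$, however, the inflated filter converges to the optimal one by Corollary~\ref{cor:ex}(a). Theorem~\ref{thm:main} thus holds without stochastic stability of the signal, but not without observability.

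\subsection{The doubling map}
Let $f(x)=2x$ on $\R/\mathbb Z$ and $\phi(x)=(\cos2\pi x,\sin2\pi x)$. Let $\pi_0=\mu$ make the binary digits of $x$ independent with mean $p\in(0,1)$. Then
\[
\Delta_\mu=\log2+p\log p+(1-p)\log(1-p).
\]
All these signals are mixing and have full support. By Theorem~\ref{thm:converse}, vanishing inflation recovers the optimal filter only for $p=1/2$. For $p=1/2$ and a rounded model of mesh $\rho\to0$, it succeeds if $\sigma\to0$ and $\rho/\sigma\to0$. By Theorem~\ref{thm:round}, it fails if $\sigma/\rho\to0$.

\section{Conclusions}\label{sec:concl}
We have shown that small artificial noise repairs a misspecified smooth model over an infinite horizon whenever the signal is observable and satisfies Pesin's formula. The noise has to dominate the model error, and for deterministic signals of positive entropy this order of magnitude cannot be lowered. In general, the log-likelihood lost through inflation is at most the defect in Pesin's formula. For dominated systems this bound is attained in the limit of precise observations, and Pesin's formula is necessary as well as sufficient.

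Our proofs give no rate in $\sigma$. A rate would require quantitative forms of the limits that define $h_\mu$ and $\chi^+_\mu$. We have not proved necessity without domination, and we have not treated infinite-dimensional signals.

\appendix

\section{Technical proofs of Section \ref{sec:model}}

\subsection{Proof of Proposition \ref{prop:link}}\label{app:link}
(a) Denote the left-hand side by $\Psi(\xi,\xi')$. For each $y_{1:k}$, the density of $L^k\xi$ at $y_{1:k}$ is the integral of a continuous function against $\xi$. By Scheff\'e's lemma, $L^k$ is continuous from the weak topology to total variation. Each $U_y$ is weakly continuous, because the likelihood is positive and continuous. So $\Psi$ is bounded and continuous on the compact space $\mathcal P(\X)^2$, and it vanishes on the diagonal.

The open sets $\{L^k\xi\ne L^k\xi'\}$ increase with $k$. By observability they cover the compact set $\{\Psi\ge\eta\}$, so one of them contains it. For that $k$, the function $\|L^k\xi-L^k\xi'\|_\TV$ is bounded below on $\{\Psi\ge\eta\}$ by a positive constant. This proves (a).

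(b) Define $\wh L^k$ as $L^k$, but for the inflated model. Run the two models from the same state with the same $\Theta$. By \eqref{eq:gauss} and the Lipschitz bound on $f_\theta$, their expected distance during $k$ steps is at most $C_k(\varepsilon+\sigma)$. Since $\phi$ is uniformly continuous,
\[
\omega_k:=\sup_\xi\|L^k\xi-\wh L^k\xi\|_\TV\to0\qquad\text{as }\varepsilon,\sigma\to0 .
\]
The measures $L^k\xi_t$ and $\wh L^k\wh\xi_t$ are the conditional laws of $Y_{t:t+k-1}$ given $Y_{1:t-1}$ in the two models. The chain rule gives
\[
\sum_{t=1}^n\E\,D(L^k\xi_t\|\wh L^k\wh\xi_t)\le kD(P_{n+k}\|\wh P_{n+k}).
\]
Apply (a), with $\eta/2$, to $(\xi_t,\wh\xi_t)$. The expectation of the integral in (a) is $\E\,\W(\pi_t,\wh\pi_t)$. By the inequalities of Pinsker and Jensen,
\[
\Err\le\eta/2+C\big(\sqrt{k\Dr/2}+\omega_k\big),
\]
which proves the first implication.

For the second, choose $C$ such that $\frac12|\phi(x)-\phi(x')|^2\le\eta/2+C\dist(x,x')$ for all $x,x'$. Joint convexity of relative entropy along an optimal coupling gives $D(L^1\xi\|L^1\xi')\le\eta/2+C\W(\xi,\xi')$. Also,
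\[
\W(\xi_t,\wh\xi_t)\le\Lambda\W(\pi_{t-1},\wh\pi_{t-1})+\varepsilon+C\sigma .
\]
Since $D(P_n\|\wh P_n)=\sum_{t\le n}\E\,D(L^1\xi_t\|L^1\wh\xi_t)$, we obtain $\Dr\le\eta/2+C(\Err+\varepsilon+\sigma)$. \qed

\section{Technical proofs of Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem:init}}\label{app:init}
We use three properties of $\Cost_n$. First, $0\le\Cost_n(\nu)\le Cn$, as one sees by taking $Z\sim\wh M_n$.

Second, for a mixture $\nu=\sum_{i=1}^ka_i\nu_i$,
\begin{equation}\label{eq:affine}
\Cost_n(\nu)\le\sum_ia_i\Cost_n(\nu_i)\le\Cost_n(\nu)+\log k .
\end{equation}
The left inequality follows by mixing couplings. For the right one, take a coupling $(X,Z)$ for $\nu$ and adjoin the label $\mathsf i$ of the mixture component, conditionally independent of $Z$ given $X$. Conditioning on $\mathsf i=i$ gives a coupling for $\nu_i$. The average of the resulting relative entropies is $D(\Law(Z)\|\wh M_n)+I(\mathsf i;Z)$, and $I(\mathsf i;Z)\le\log k$.

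Third, let $X'$ be as in Definition~\ref{def:reg} and put $\nu_j=\Law(X'_j)$. For $j\ge1$,
\begin{equation}\label{eq:shift}
\Cost_n(\nu_0)\le\Cost_{n+j}(\nu_0)\le\Cost_n(\nu_j)+jC'_\sigma,
\end{equation}
with $C'_\sigma$ independent of $n$ and $j$. To see this, couple a path with $X'_{j+1:j+n}$ and put $j$ independent uniform points in front of it. The extra relative entropy is at most a constant times $j$, because the density of $\wh K$ lies between two positive constants.

Let $\bar\nu=\frac1k\sum_{j=1}^k\nu_j$ and $a=\|\bar\nu-\mu\|_\TV$. Write $\bar\nu=(1-a)\lambda+a\lambda'$ and $\mu=(1-a)\lambda+a\lambda''$ with probability measures $\lambda,\lambda',\lambda''$. By \eqref{eq:affine},
\[
\Cost_n(\bar\nu)\le(1-a)\Cost_n(\lambda)+aCn\le\Cost_n(\mu)+\log2+aCn .
\]
Averaging \eqref{eq:shift} over $j\le k$ and using \eqref{eq:affine} again gives
\[
\Cost_n(\nu_0)\le\Cost_n(\bar\nu)+\log k+kC'_\sigma .
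\]
Divide by $n$, and let $n\to\infty$ and then $k\to\infty$. Since $a\to0$, the lemma holds with $\nu_0$ in place of $\pi_0$.

Finally, glue a coupling $(X',Z)$ to the given coupling $(X,X')$. Replacing $X'$ by $X$ changes the cost by at most $C\sum_t\E|\phi(X_t)-\phi(X'_t)|=o(n)$. \qed

\subsection{Proof of Lemma \ref{lem:error}}\label{app:error}
Let $m$ and $\wh m$ be the densities of $M_n^\theta$ and $\wh M_n^\theta$. Both are bounded above and below. By \eqref{eq:DV} with $\psi=\beta\log(m/\wh m)$,
\[
D(Q\|\wh M_n^\theta)=D(Q\|M_n^\theta)+Q\Big(\log\frac m{\wh m}\Big)
\le\Big(1+\frac1\beta\Big)D(Q\|M_n^\theta)+\frac1\beta\log\int m^{1+\beta}\wh m^{-\beta}.
\]
The function $(a,b)\mapsto a^{1+\beta}b^{-\beta}$ is convex, so by Jensen's inequality it is enough to bound the last integral for a fixed initial state. Integrating the coordinates from last to first bounds it by $R_\sigma^n$, where
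\[
R_\sigma=\sup\Big\{\int n_\sigma(u,x)^{1+\beta}n_\sigma(u',x)^{-\beta}\,\dd x:\ u\in\X_0,\ \dist(u,u')\le c\sigma\Big\}.
\]
Put $r=\dist(u,x)/\sigma$. By \eqref{eq:gauss} and the triangle inequality, the integrand is at most $C\sigma^{-d}e^{-r^2/2+\beta cr}$. The contribution of large $r$ is therefore uniformly small. For bounded $r$, substitute $x=\exp_u(\sigma e)$ and $u'=\exp_u(\sigma b)$, where $|b|\le c$. As $\sigma\to0$, the integral converges uniformly to
\[
(2\pi)^{-d/2}\int_{\R^d}\exp\Big(-\frac{1+\beta}2|e|^2+\frac\beta2|e-b|^2\Big)\dd e=\exp\Big(\frac{\beta(1+\beta)|b|^2}2\Big).
\]
Hence $\beta^{-1}\log R_\sigma\le(1+\beta)c^2/2+o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:info}}\label{app:info}
Choose a partition $q$ and $\gamma>0$ with $h_\mu(q)>h'+2\gamma$. Choose $p\in(0,1/2)$ with $H_2(p)+p\log|q|\le\gamma$, where $H_2$ is the binary entropy. By inner regularity, the cells of $q$ contain compact sets whose union has $\mu$-measure at least $1-p/2$. These sets are at mutual distances greater than $2r$ for some $r>0$. Let $q'(z)$ be the label of a nearest one to $z$, and put $\delta=rp/2$. Then
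\[
\Prb\big(q(X_t)\ne q'(Z_t)\big)\le\frac p2+\frac{\E\,\dist(X_t,Z_t)}r,
\]
and the time average of the right-hand side is at most $p$. Fano's inequality and concavity of $H_2$ give $\sum_tH(q(X_t)|Z_t)\le n\gamma$. Since $q(X_{1:n})$ is a function of $(X_0,\Theta)$,
\[
I(X_0;Z_{1:n}|\Theta)\ge H\big(q(X_{1:n})\,|\,\Theta\big)-n\gamma .
\]
The right-hand side is at least $nh'$ for all large $n$. \qed

\section{Technical proofs of Section \ref{sec:conv}}

\subsection{Proof of Lemma \ref{lem:vol}}\label{app:vol}
Call $t$ a \emph{break} if $\dist(f(x_t),x_{t+1})>(\Lambda+2)\delta$. At a break, $\dist(f(z),z')>\delta$ for all $z\in B_t$ and $z'\in B_{t+1}$. Hence $n_\sigma(f(z),z')\le C\sigma^{-d}e^{-\delta^2/2\sigma^2}$, which tends to zero with $\sigma$. The breaks cut $\{1,\dots,n\}$ into runs. We show that each run $\{a,\dots,b\}$ satisfies
\begin{equation}\label{eq:run}
\int_{B_a\times\dots\times B_b}\ \prod_{t=a}^{b-1}n_\sigma(f(z_t),z_{t+1})\,\dd z_{a:b}\le C_1\prod_{t=a}^b\frac{e^\eta}{J(x_t)},
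\end{equation}
with $C_1$ independent of the run and of small $\sigma$. The lemma follows: for small $\sigma$ each break cancels one factor $C_1$, and the density of $\wh X_1$ is at most $C\sigma^{-d}$.

\emph{Reduction to additive noise.} Fix $\lambda>1$ with $\lambda^{d+2}\le e^{\eta/2}$. Write $z_t=\exp_{x_t}v_t$ with $|v_t|<\delta$, and put $T_t=\exp_{x_{t+1}}^{-1}\circ f\circ\exp_{x_t}$. For small $\delta$, normal coordinates on balls of radius $(2\Lambda+2)\delta$ distort distances and volumes by a factor at most $\lambda$. By \eqref{eq:gauss}, for small $\sigma$,
\[
n_\sigma(f(z_t),z_{t+1})\,\dd z_{t+1}\le\lambda^{d+2}\,\mathcal N\big(v_{t+1}-T_t(v_t);0,\lambda^2\sigma^2I\big)\,\dd v_{t+1}.
\]
Change variables to $v_a$ and $w_t=v_{t+1}-T_t(v_t)$, $a\le t<b$. This substitution has Jacobian one. The integral in \eqref{eq:run} is then at most
\[
\lambda\,e^{(b-a)\eta/2}\sup_w\operatorname{Leb}(\mathcal S_w),
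\]
where $\mathcal S_w$ is the open set of $v_a$ for which the recursion $v_{t+1}=T_t(v_t)+w_t$ satisfies $|v_t|<\delta$ for $a\le t\le b$.

\emph{The volume of $\mathcal S_w$.} We now measure vectors with the inner product of Definition~\ref{def:dom}. This changes Lebesgue measure by a bounded factor. Write $v=v^E+v^F$. Let $\gamma>0$. By uniform continuity of $Df$, the splitting and the inner product, we can take $\delta$ so small that $\|DT_t-A_t\|\le\gamma$ on the whole ball where $T_t$ is defined. Here $A_t$ is $Df(x_t)$ followed by a suitable isometry $T_{f(x_t)}\X\to T_{x_{t+1}}\X$ that preserves the splitting.

By compactness, the gap in Definition~\ref{def:dom}(ii) is bounded away from zero. So, if $\gamma$ is small, every linear map $A$ with $\|A-A_t\|\le\gamma$ has two properties.
\begin{enumerate}
\item[(1)] It maps the cone $\{v\ne0:|v^E|\le|v^F|\}$ at $x_t$ into the corresponding cone at $x_{t+1}$.
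\item[(2)] For every linear $\Gamma:F\to E$ of norm at most one, the map $u\mapsto(A(u+\Gamma u))^F$ on $F$ is within $2\gamma$ of $A_t|_F$. Its determinant therefore has modulus at least $e^{-\eta/2}J(x_t)$.
\end{enumerate}
Fix $v_a^E$ and consider the map $v_a^F\mapsto v_b^F$ on the corresponding slice of $\mathcal S_w$. The difference of two distinct points of the slice lies in the cone. At each step it is multiplied by an average of $DT_t$ along a segment, so by (1) it stays in the cone. The map is therefore injective. By (1) again, the image of $F$ under the derivative of $v_a\mapsto v_t$ is the graph of some $\Gamma$ of norm at most one. By (2), the Jacobian of the map is at least $\prod_{t=a}^{b-1}e^{-\eta/2}J(x_t)$.

The image of the map lies in a set of bounded diameter. The change of variables formula on each slice, followed by integration over $v_a^E$, gives
\[
\operatorname{Leb}(\mathcal S_w)\le C\prod_{t=a}^{b-1}\frac{e^{\eta/2}}{J(x_t)} .
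\]
Since $J$ is bounded, the factor with $t=b$ can be inserted at the cost of a constant. This proves \eqref{eq:run}. \qed

\end{document}
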